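\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem*{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\om}{\omega}

\begin{document}

\begin{center}
\textbf{Near-Parametric Estimation of Vaccine Effect Curves in Small Groups\\
Under Monotone Pairwise Transmission, Without Partial Interference}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}: Inverse probability weighted estimators of direct, indirect, total and overall vaccine effects are usually justified by partial interference, which rules out transmission between groups. This paper considers the censoring weighted estimators of Chakladar et al.\ (2019) when all $m$ groups share a single epidemic. Infection is assumed to pass between pairs of individuals after delays which do not depend on calendar time and which vaccination never shortens. The contact network is unknown and otherwise arbitrary. Groups have bounded size and are vaccinated and censored independently, with known weights satisfying positivity. The estimands change the allocation in one group at a time, holding other groups at their realized vaccinations. The mean squared error of each of the four effect curves, averaged over follow-up time, is shown to be $O\{(\log m)^8/m\}$, uniformly over networks and coverage levels. No estimator of the indirect effect improves on order $1/m$. At a fixed time, or if pairwise transmission is weakened to monotone interference, no such estimator improves on order $m^{-1/2}$.

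\section{Introduction}

A vaccine can protect people who do not receive it. Such protection is commonly measured by dividing the study population into groups and assuming partial interference, i.e., that vaccinations in one group have no effect on outcomes in another (Hudgens and Halloran 2008). Under this assumption Tchetgen Tchetgen and VanderWeele (2012) constructed inverse probability weighted estimators of direct, indirect, total and overall effects. Chakladar et al.\ (2019) added inverse probability of censoring weights (IPCW) and estimated these effects as functions of time in a cholera vaccine study in Bangladesh. The groups in that study were neighborhoods of one contiguous area, so transmission between them cannot be excluded. Chakladar et al.\ left general interference as an open problem.

When infection crosses group boundaries, these estimators are biased for the effects of population-wide policies (Aronow et al.\ 2020). It is also unclear that they are close to any causal quantity. The groups are no longer independent replicates, and one vaccination may alter the course of the whole epidemic.

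Existing methods for general interference restrict this dependence or require knowledge of it. Liu et al.\ (2016) use known interference sets, and Loh et al.\ (2018) test hypotheses about a specified causal model for censored outcomes. Leung (2022) assumes that interference decays with network distance. Li and Wager (2022) and Park and Wager (2026) work with random or convergent sequences of graphs. For unknown interference, S\"avje et al.\ (2021) obtain the rate $(d/n)^{1/2}$ for a direct effect among $n$ individuals, where $d$ is the average number of individuals with whom one shares an influential treatment. S\"avje (2024) treats more general exposures under a weak dependence condition. In an epidemic $d$ can equal $n$, and dependence need not be weak.

In this paper, restrictions on the amount of interference are replaced by an assumption about its mechanism: infection passes from one individual to another, and vaccination never hastens it. For groups of bounded size, under independence of vaccination and censoring across groups and positivity, the unmodified IPCW estimators are shown to attain the parametric rate up to a logarithmic factor on every contact network. The error is averaged over time. The targets are assignment-conditional effects in the sense of Halloran and Struchiner (1995) and S\"avje et al.\ (2021). They reduce to the usual finite population effects when partial interference holds.

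The paper is organized as follows. Section 2 gives the estimands, assumptions and main result. Section 3 gives lower bounds, and Section 4 discusses limitations. Proofs are in the Appendices.

\section{Methods}

\subsection{Estimands}

Consider groups $G_1,\ldots,G_m$ of sizes $n_1,\ldots,n_m$, and let $n=\sum_i n_i$. Let $A_{ij}$ indicate vaccination of individual $j$ in group $i$. Write $\bA_i$ for the vector of indicators in group $i$, $\bA_{-i}$ for those in all other groups, and $\bA$ for the whole vector. The potential infection time $T_{ij}(\ba)\in(0,\infty]$ may depend on every component of $\ba\in\{0,1\}^n$. With censoring times $\mathbf{C}_i=(C_{i1},\ldots,C_{in_i})$, one observes baseline covariates, $\bA$, $X_{ij}=\min\{T_{ij}(\bA),C_{ij}\}$ and $\Delta_{ij}=I\{T_{ij}(\bA)\le C_{ij}\}$. Censoring ends observation but does not alter infection times. All probabilities below are conditional on the covariates and potential infection times.

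For a binary vector $\mathbf{b}$ let $\pi(\mathbf{b},\alpha)=\prod_l\alpha^{b_l}(1-\alpha)^{1-b_l}$. Let $\ba_{i,-j}$ be $\ba_i$ without its $j$th component. Define
\begin{align*}
\mu(t,a,\alpha)&=\frac1m\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}\sum_{\ba_i:\,a_{ij}=a}\pi(\ba_{i,-j},\alpha)\,I\{T_{ij}(\ba_i,\bA_{-i})\le t\},\\
\mu(t,\alpha)&=\alpha\mu(t,1,\alpha)+(1-\alpha)\mu(t,0,\alpha).
\end{align*}
Thus $\mu(t,a,\alpha)$ is the average risk by time $t$ for an individual with vaccination status $a$ whose group adopts coverage $\alpha$, while other groups keep the vaccinations they received. Infections in other groups are free to respond to the change. The direct, indirect, total and overall effects are
\begin{align*}
DE(t,\alpha)&=\mu(t,0,\alpha)-\mu(t,1,\alpha), &
IE(t,\alpha_1,\alpha_2)&=\mu(t,0,\alpha_1)-\mu(t,0,\alpha_2),\\
TE(t,\alpha_1,\alpha_2)&=\mu(t,0,\alpha_1)-\mu(t,1,\alpha_2), &
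OE(t,\alpha_1,\alpha_2)&=\mu(t,\alpha_1)-\mu(t,\alpha_2).
\end{align*}
These estimands depend on the realized assignment. Their expectations over $\bA$ cannot in general be learned from one epidemic. For example, if vaccinating the index case prevents the outbreak, the data say nothing about the outbreak that would otherwise have occurred.

\subsection{Assumptions}

Fix a follow-up time $\tau\in(0,\infty)$, an integer $k$ and $\eta>0$. Individuals are denoted by single letters $x,y,\ldots$ when their group is irrelevant. The following conditions are assumed.
\begin{enumerate}[I)]
\item Independent assignment and censoring: the pairs $(\bA_i,\mathbf{C}_i)$, $i=1,\ldots,m$, are independent, with distributions depending only on the covariates.
\item Positivity: $p_i(\ba_i)=\Pr(\bA_i=\ba_i)\ge\eta$ and $S_{ij}(t\mid\ba_i)=\Pr(C_{ij}\ge t\mid\bA_i=\ba_i)\ge\eta$ for all $i$, $j$, $\ba_i$ and $t\le\tau$.
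\item Bounded groups: $n_i\le k$ for all $i$.
\item Monotone pairwise transmission: there are importation times $w_{0y}(a_y)$ and delays $w_{xy}(a_x,a_y)$ in $(0,\infty]$, nondecreasing in each argument, such that
\begin{equation}\label{fpp}
T_y(\ba)=\min\Big\{w_{0x_1}(a_{x_1})+\sum_{l=2}^r w_{x_{l-1}x_l}(a_{x_{l-1}},a_{x_l})\Big\}.
\end{equation}
The minimum is over all paths of distinct individuals $x_1,\ldots,x_r=y$ with $r\ge1$.
\end{enumerate}

Assumption I permits any dependence within groups, including the mixed effects treatment model and the frailty censoring model of Chakladar et al.\ (2019).

In Assumption IV, $w_{xy}$ is the time from infection of $x$ to its first infectious contact with $y$, and is infinite if there is none. This is the contact interval representation of an epidemic (Kenah and Robins 2007; Kenah 2011). It includes susceptible--exposed--infectious--removed epidemics on any directed network, with leaky or all-or-none protection and with reduced infectiousness. Because the analysis is conditional, the $w$'s may be arbitrarily heterogeneous and dependent. They need not be known or related to the groups. No bound is placed on degrees, on the reproduction number, or on the length of transmission chains. Assumption IV does not cover a vaccine that increases transmission, contact rates that vary with calendar time, or infection that requires several cases acting together.

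\subsection{Estimator}

The IPCW estimator of Chakladar et al.\ (2019) is
$$
\hat\mu(t,a,\alpha)=\frac1m\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}\frac{\pi(\bA_{i,-j},\alpha)I(A_{ij}=a)\Delta_{ij}I(X_{ij}\le t)}{p_i(\bA_i)\,S_{ij}(X_{ij}\mid\bA_i)}.
$$
The four effects are estimated by substituting $\hat\mu$ for $\mu$.

\begin{thm}
Under Assumptions I--IV there is a constant $c$, depending only on $k$ and $\eta$, such that for all $m\ge2$,
$$
\E\left[\frac1\tau\int_0^\tau\max_{a\in\{0,1\}}\sup_{0\le\alpha\le1}\{\hat\mu(t,a,\alpha)-\mu(t,a,\alpha)\}^2\,dt\right]\le c\,\frac{(\log m)^8}{m}.
$$
The same bound, with $4c$ in place of $c$, holds for each of the four effects, with the supremum taken over its coverage levels.
\end{thm}

The Theorem has three immediate consequences.
\begin{enumerate}[i)]
\item By Jensen's inequality, effects on the restricted mean infection-free time are estimated with mean squared error at most $4c\tau^2(\log m)^8/m$.
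\item Without censoring, the estimators of Tchetgen Tchetgen and VanderWeele (2012) for the final outcome $I(T<\infty)$ have mean squared error $O\{(\log m)^8/m\}$. To see this, take $\tau$ more than twice every finite potential infection time.
\item If the weights are estimated with largest relative error $\zeta$, then $\hat\mu$ changes by at most $\zeta\eta^{-2}$. The rate therefore holds in probability for fitted models with $\zeta=O_p(m^{-1/2})$.
\end{enumerate}

The errors contributed by two groups are correlated only if each can change an infection time in the other. The main step of the proof shows that such pairs are scarce. Let $\bar T_y=\min(T_y,\tau)$, and measure the influence of group $i$ on individual $y$ by
$$
\delta_i(y)=\max_{\ba_i}|\bar T_y(\ba_i,\bA_{-i})-\bar T_y(\bA)|.
$$

\begin{prop}\label{key}
Suppose Assumptions III and IV hold, the components of $\bA$ are independent fair coins, and $n\ge n_0(k)$. With probability at least $1-n^{-2}$, simultaneously for all nonempty sets $W$ of individuals and all $\epsilon\in\{\tau,\tau/2,\tau/4,\ldots\}$ with $\epsilon\ge\tau/n$,
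$$
\#\Big\{i:\max_{y\in W}\delta_i(y)\ge\epsilon\Big\}\le c(k)(\log n)^3\,(n|W|\tau/\epsilon)^{1/2}.
$$
\end{prop}

The bound grows like $|W|^{1/2}$, even when $W$ is chosen after seeing the epidemic. This forces the graph of mutually influential groups to be sparse. Proposition 1 is proved in Appendix A. The Theorem, including the reduction of general propensities to fair coins, is proved in Appendix B.

\section{Lower Bounds}

The next result shows that the power of $m$ in the Theorem is optimal. It also shows that neither the average over time nor the pairwise mechanism can be dropped. The proof is in Appendix C.

\begin{prop}\label{lower}
Let $m$ be even and $n_i=2$. Suppose vaccination is by independent fair coins and there is no censoring. Fix $\alpha_1\ne\alpha_2$. There is $c'>0$, depending only on $\alpha_1-\alpha_2$, such that every estimator of $IE(t,\alpha_1,\alpha_2)$ has
\begin{enumerate}[(a)]
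\item time-averaged mean squared error at least $c'/m$ for some network satisfying Assumption IV;
\item for each fixed $t\in(0,\tau]$, mean squared error at least $c'm^{-1/2}$ for some network satisfying Assumption IV;
\item time-averaged mean squared error at least $c'm^{-1/2}$ for some potential infection times that are nondecreasing in $\ba$.
\end{enumerate}
\end{prop}

Part (b) and the Theorem together show that an epidemic can have times at which indirect effects are hard to estimate, but that on any one network these times occupy a small part of the follow-up period.

\section{Discussion}

Under Assumptions I--IV, the IPCW estimators retain a causal interpretation and nearly their usual time-averaged rate however much transmission occurs between groups. Groups such as households can therefore be chosen as the units within which vaccination decisions are dependent, without also having to contain transmission.

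The result has several limitations. It concerns changing coverage in one group at a time, and does not estimate the effect of changing coverage everywhere. The constant $c$ grows rapidly with $k$, so the difficulties of weighting large groups remain. Markov's inequality gives confidence sets for the curves that are valid on every network, but the constants here are too large for practical use. Asymptotic normality and validity of the sandwich variance estimator are not claimed. The power of the logarithm has not been optimized, and it is open whether any logarithm is needed.

\section*{Appendix A. Proof of Proposition 1}

Several known ideas are adapted below. Lemma 2 uses the comparison of cluster fluctuations introduced by Aizenman et al.\ (1987); see also Hutchcroft (2020). Lemma 3 combines the influence bound of O'Donnell and Servedio (2007) with a moment iteration in the style of Khas'minskii (1959). Lemma 5 adapts the passage to minimal inputs that relates block sensitivity to sensitivity for monotone functions (Nisan 1991).

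\subsection*{A.1 Notation and exposure order}

Throughout, $n$ is large and $\lesssim$ hides constants depending only on $k$. The assignment is written $\om$ and is uniform on $\{0,1\}^n$. Let $\om^{+U}$ and $\om^{-U}$ denote $\om$ with the members of $U$ vaccinated and unvaccinated, respectively. The expression in braces in (\ref{fpp}) is the \emph{length} of a path. Removing loops shortens a walk, so paths may be concatenated to obtain upper bounds. Define the \emph{exposure time} and the exposed set by
$$
E_x(\om)=T_x(\om^{-x}),\qquad R_s(\om)=\{x:E_x(\om)\le s\}.
$$
Vaccinating more individuals can only shrink $R_s$.

A \emph{step} is a number $h\in\{\tau,\tau/2,\ldots\}$ with $h\ge\tau/n^3$. A \emph{window} of step $h$ is an interval $J=(s-h,s]$ with $s\in\{h,2h,\ldots,\tau\}$. Any such $s$ is a \emph{grid time}. There are at most $n^3$ grid times and $2n^3$ windows. Let $n_J=\#\{x:E_x(\om)\in J\}$.

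A set $Q(\om)$ of individuals is a \emph{stopping set} if $Q(\om')=Q(\om)$ whenever $\om'$ agrees with $\om$ on $Q(\om)$. Given $Q$ and the statuses in $Q$, the other statuses are independent fair coins. Unions of stopping sets are stopping sets, as are $Q(\om^{+U})$ and $Q(\om^{-U})$ for fixed $U$.

\begin{lem}
$R_s$ is a stopping set. If individuals are ordered by exposure time, with ties broken by label, then the identity and exposure time of each are determined by the statuses of those before it.
\end{lem}

\begin{proof}
Suppose $\om'$ agrees with $\om$ on $B=\{v:E_v(\om)<s\}$, where $s\le\infty$. Take a path to $x$ with finite length at most $s$ under $\om^{-x}$ or $(\om')^{-x}$. Every nonfinal vertex $v$ lies in $B$, by induction along the path. Indeed, the vertices before $v$ have the same statuses in both assignments, and the path up to $v$, with $v$ unvaccinated, has length less than $s$. The path therefore has the same length under both assignments. Hence $E_x(\om)=E_x(\om')$ whenever either is at most $s$. This proves the first claim. For the second, take $s$ to be the exposure time of the individual in question.
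\end{proof}

\begin{lem}
Fix a stopping set $Q$, a window $J$ and $u>0$. With probability at least $1-2n^2e^{-u}$ the following holds: if all members of $Q$ exposed in $J$ are vaccinated, then their number is at most $(8n_Ju)^{1/2}$.
\end{lem}

\begin{proof}
By Lemma 1, the variables $\om_x-1/2$ in exposure order are martingale differences. Those exposed in $J$ form one of at most $n^2$ blocks of consecutive ranks. By the Azuma--Hoeffding inequality, except with probability $n^2e^{-u}$,
$$
\sum_{x:\,E_x\in J}(\om_x-1/2)\le(n_Ju/2)^{1/2}.
$$
Now condition on $Q$ and its statuses, and apply the same argument to $(\om_x-1/2)I(x\notin Q)$. Except with probability $n^2e^{-u}$, the sum over $x\notin Q$ with $E_x\in J$ is at least $-(n_Ju/2)^{1/2}$. Subtract the two inequalities.
\end{proof}

\subsection*{A.2 Individuals whose vaccination delays others}

An \emph{$s$-run} for $\om$ is a nonempty sequence $x_1,\ldots,x_\ell$ of distinct unvaccinated members of $R_s(\om)$ such that $x_{l'}\notin R_s(\om^{+x_l})$ whenever $l<l'$. Let $\Lambda=c_0(\log n)^2$ for a large absolute constant $c_0$.

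\begin{lem}
Suppose some statuses are fixed and the others, called free, are independent fair coins. Fix $s$, and let $\kappa$ be the number of free members of $R_s$. The probability that there is an $s$-run of at least $\Lambda\kappa^{1/2}$ individuals, all free, is at most $n^{-16}$.
\end{lem}

\begin{proof}
Fix a value $\kappa\ge1$ and a last member $v$ of the run. Call the first $\kappa$ free individuals in exposure order \emph{early}. Whether $x$ is early does not depend on $\om_x$. Put $f=I(v\in R_s)$ and $N_0=f$. For $l\ge1$, let $N_l$ be $f$ times the number of sequences $(x_1,\ldots,x_l)$ satisfying
\begin{equation}\label{seq}
x_1,\ldots,x_l\text{ are early and form an $s$-run},\qquad v\notin R_s(\om^{+x_l}).
\end{equation}

Fix a sequence, and let $Q=R_s(\om^{+x_l})$. Event (\ref{seq}) is determined by $Q$ and its statuses. To see this, note that on (\ref{seq}), for $j<l$,
$$
R_s(\om^{+x_j})=R_s(\om^{+\{x_j,x_l\}})\subseteq Q.
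$$
Moreover, for $j\le l$ the stopping set $R_s(\om^{+x_j})$ contains $x_j$ and everyone before $x_j$ in exposure order. For $l=0$ take $Q=\emptyset$.

Condition on $Q$ and its statuses. An individual $x$ that extends the sequence to one counted by $N_{l+1}$ is early, outside $Q$ and unvaccinated, and has $f(\om)=1$ and $f(\om^{+x})=0$. Since $f$ is nonincreasing, averaging over each $\om_x$ shows that the conditional expected number of such $x$ equals that of $fM$, where
$$
M=\sum_{x\text{ early},\ x\notin Q}(1-2\om_x).
$$
This is a sum of at most $\kappa$ predictably selected fair signs. Thus, conditionally,
$$
\E(fM)\le\lambda\,\E f+n\exp\{-\lambda^2/(2\kappa)\}.
$$

Take $l_0=\lceil18\log n\rceil$ and $\lambda=(2\kappa l_0\log n)^{1/2}$. Summing over at most $n^l$ sequences gives $\E N_{l+1}\le\lambda\E N_l+1$ for $l<l_0$. Hence $\E N_{l_0}\le(2\lambda)^{l_0}$. A run of $\ell$ early individuals ending in $v$, with $\ell-1\ge2e\lambda l_0$, gives $N_{l_0}\ge\binom{\ell-1}{l_0}\ge(2e\lambda)^{l_0}$. This has probability at most $n^{-18}$. Finally, $1+2e\lambda l_0\le\Lambda\kappa^{1/2}$ for large $c_0$. Sum over $\kappa$ and $v$.
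\end{proof}

\begin{lem}
There is a nonnegative integer $Z(\om)$ with $\Pr(Z\ge j)\le n^{-3j}$ for $j\ge1$ such that the following hold for every $\om$ and every list $y_1,\ldots,y_z$ of individuals, where $1\le z\le n$ and repeats are allowed.
\begin{enumerate}[(a)]
\item Let $J$ be a window of step $h$, and suppose all $T_{y_l}(\om)\le\tau$. The number of unvaccinated $x$ with $E_x\in J$ and $T_{y_l}(\om^{+x})\ge T_{y_l}(\om)+h$ for some $l$ is at most $9\Lambda\{n_J(2z+Z)\}^{1/2}$.
\item Let $\gamma\ge2\tau/n^2$ be a step. The number of unvaccinated $x$ with $\sum_l\{\bar T_{y_l}(\om^{+x})-\bar T_{y_l}(\om)\}\ge\gamma$ is at most $9\Lambda\{n(6z\tau/\gamma+Z)\}^{1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Definition of $Z$.} A \emph{schedule} with $j$ stages consists of distinct individuals $u_1,\ldots,u_j$ and grid times $s_1\le\cdots\le s_j$. Put
$$
\om^{(g)}=\om^{+\{u_{g+1},\ldots,u_j\}},\qquad R_g^-=R_{s_g}(\om^{(g-1)}),\qquad R_g^+=R_{s_g}(\om^{(g)}).
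$$
These stopping sets satisfy $R_g^-\subseteq R_g^+\subseteq R_{g+1}^-$. Call stage $g$ \emph{dense} if $R_g^+\setminus R_g^-$ contains an $s_g$-run for $\om^{(g)}$ with at least $\Lambda|R_g^+\setminus R_g^-|^{1/2}$ members. This event is determined by $R_g^+$ and its statuses, because every stopping set in its definition lies in $R_g^+$. By Lemma 3, its probability given $R_g^-$ and its statuses is at most $n^{-16}$.

Let $Z$ be the largest $j$ for which some schedule with $j$ stages has at least $j/2$ dense stages, or zero if there is none. For a given $j$, such a schedule exists with probability at most $n^{4j}2^jn^{-8j}$. Summing gives the stated tail bound.

\emph{Decomposition into runs.} In (b), discard any $y_l$ with $T_{y_l}(\om)>\tau$, since it contributes nothing. Let $D$ be the set to be counted. Choose a forest of shortest paths for $\om$. Vaccinating $x$ can delay $y$ only if $x$ is on the forest path to $y$. If $x'$ follows $x$ on that path, then
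\begin{equation}\label{delay}
T_y(\om^{+x})-T_y(\om)\le T_{x'}(\om^{+x})-T_{x'}(\om),
\end{equation}
because the part from $x'$ to $y$ avoids $x$.

To each vertex on the paths to the $y_l$, attach the set of indices $l$ whose path contains it. Any two such sets are nested or disjoint. They therefore divide these vertices into at most $2z$ path segments, on each of which the set is constant. Let $\rho_\sigma$ be its size on segment $\sigma$.

In (a) put $h_\sigma=h$. In (b) put $h_\sigma=\gamma/2^{\lceil\log_2\rho_\sigma\rceil}$, which is a step. In both cases $h_\sigma$ is nondecreasing along forest paths, and vaccinating any $x\in D\cap\sigma$ delays some $y_l$ attached to $\sigma$ by at least $h_\sigma$. By (\ref{delay}), the members of $D\cap\sigma$ infected in one window $(s-h_\sigma,s]$ form an $s$-run.

This divides $D$ into at most $q$ runs, where $q=2z$ in (a). In (b), let $\tau_\sigma$ be the time spanned by $\sigma$. Since $\sum_\sigma\rho_\sigma\tau_\sigma\le z\tau$, the number of runs is at most $\sum_\sigma(2+\tau_\sigma/h_\sigma)\le6z\tau/\gamma$, and we take $q=6z\tau/\gamma$.

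\emph{Counting.} Fix $\ell\ge1$. Cut the runs into pieces of $\ell+1$ consecutive members, discarding remainders. There are $j\ge|D|/(\ell+1)-q$ pieces. Order them by the right endpoint of their window, and then by the infection time of their first member. Their first members $u_g$ and right endpoints $s_g$ form a schedule.

No $u_{g'}$ with $g'>g$ lies on the forest path to the last member of piece $g$. Such an individual would have to precede $u_g$ on that path. It would then have an earlier infection time and a step no larger, and so would come earlier in the order. Consequently the members of piece $g$ have the same infection times under $\om^{(g)}$ as under $\om$. By monotonicity, its last $\ell$ members lie in $R_g^+\setminus R_g^-$ and form an $s_g$-run for $\om^{(g)}$.

The sets $R_g^+\setminus R_g^-$ are disjoint. Their total size is at most $n_*$, where $n_*=n$ in (b). In (a) we may take $n_*=n_J$, since $R_{s-h}(\om)\subseteq R_g^-$ and $R_g^+\subseteq R_s(\om)$. Each stage that is not dense has size greater than $\ell^2/\Lambda^2$. Hence $j\le Z+2\Lambda^2n_*/\ell^2$, and
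$$
|D|\le(\ell+1)(q+Z+2\Lambda^2n_*/\ell^2).
$$
If $q+Z\ge n_*$, the claim follows from $|D|\le n_*$. Otherwise take $\ell=\lceil\Lambda\{n_*/(q+Z)\}^{1/2}\rceil$.
\end{proof}

\subsection*{A.3 Groups that can delay an infection}

In the rest of Appendix A, $r=|W|\ge1$ and $z=\lceil20r\log n\rceil$.

\begin{lem}
Fix $W$ and a step $\epsilon\ge\tau/n$. Let $K$ count the groups $i$ for which $\bar T_y(\om^{+G_i})\ge\bar T_y(\om)+\epsilon$ for some $y\in W$. With probability at least $1-e^{-z}$,
$$
K\lesssim\Lambda\{nz(\tau/\epsilon)\log n\}^{1/2}.
$$
\end{lem}

\begin{proof}
Assume $z\le n$, as otherwise the claim is trivial. Let $\gamma$ be the largest step not exceeding $\epsilon/(k\log n)$. Take a set $S$ of $z$ counted groups, and choose a corresponding $y_i\in W$ for each $i\in S$. Among subsets $U$ of the unvaccinated members of these groups, choose one maximizing
$$
\gamma|U|-\sum_{i\in S}\bar T_{y_i}(\om^{+U}),
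$$
and put $\om'=\om^{+U}$.

Comparison with $U=\emptyset$ shows that the total delay is at most $\gamma kz\le\epsilon z/\log n$. So at most $z/\log n$ groups of $S$ are fully vaccinated in $\om'$. Every other group of $S$ has an unvaccinated member. By maximality, that member is counted in Lemma 4(b) for $\om'$ and the list $(y_i)$. There are at most
$$
H(\om')=\big\lceil9\Lambda\{n(6z\tau/\gamma+Z(\om'))\}^{1/2}\big\rceil
$$
such individuals, and $H(\om')\ge2z$.

Now count the pairs $(\om,S)$ leading to a given $\om'$. There are at most $4^z$ multisets $(y_i)$ from $W$. For each, the number of possible $S$ is at most
$$
\sum_{0\le l\le z/\log n}n^l\binom{H}{z-l}\le(2e)^zH^z/z!.
$$
Given $S$ and $\om'$, there are at most $2^{kz}$ possible $\om$. Summing over $\om'$ and dividing by $2^n$ gives
$$
\E\binom Kz\le(2^{k+3}e)^z\,\E(H^z)/z!\le\{c_1\Lambda(nz\tau/\gamma)^{1/2}\}^z/z!
$$
for some $c_1=c_1(k)$. The last step uses $(1+Z/z)^z\le e^Z$ and $\E e^Z\le2$. Since $\binom Kz\ge(K/2)^z/z!$ for $K\ge2z$, Markov's inequality completes the proof.
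\end{proof}

\subsection*{A.4 Groups that can hasten an infection}

Fix a step $h$ and deadlines $d_y\in\{0,h,\ldots,\tau-h\}$ for $y\in W$. Let $\Phi(\om)=\min_{y\in W}\{T_y(\om)-d_y\}$. For $0\le b\le k$, put $\theta_b=3bh$ and
$$
P_b=\{i:\Phi(\om^{-U})\le-\theta_b\text{ for some }U\subseteq G_i\text{ with }|U|\le b\}.
$$

\begin{lem}
With probability at least $1-2n^{-3}$, simultaneously for all $h$, $W$ and deadlines such that $\Phi(\om)>0$, we have $|P_k|\lesssim\Lambda(nz\tau/h)^{1/2}$.
\end{lem}

\begin{proof}
The proof compares $P_b$ with $P_{b-1}$, one window at a time.

\emph{Step 1: a good event.} A \emph{tail} from $v$ is a path from $v$ to some $y\in W$, possibly with $y=v$. Its \emph{cost} is the sum of its delays, with no importation term, minus $d_y$. Let $\beta_v^U(\om)$ be the least cost of a tail from $v$ under $\om^{-(U\cup\{v\})}$. By concatenation and monotonicity,
\begin{equation}\label{concat}
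\Phi(\om^{-(U\cup\{v\})})\le E_v(\om)+\beta_v^U(\om).
\end{equation}
Given a window $J=(s-h,s]$ and $1\le b\le k$, let
$$
Q^U=\{v:\beta_v^U\le-s-\theta_{b-1}\}.
$$
This is a stopping set, by the induction in Lemma 1 run backwards along a tail.

Let $\mathcal G$ be the event that $Z=0$ and that the conclusion of Lemma 2 holds, with $u=20(r+r')\log n$, for every union of $r'\ge1$ sets $Q^U$. Here each $U$ is a subset of a group, and all $J$, $b$, $W$ and deadlines are included. For given $r,r'$ there are at most $n^{4+4r+2r'}$ choices. Thus $\Pr(\mathcal G^c)\le n^{-3}+n^{-8}$.

\emph{Step 2: candidates.} A \emph{pattern} consists of one position within a group and $b-1$ other positions. Fix a pattern and $J$. In each group having all these positions, call the individual $x$ in the first position \emph{designated}. Let $U(x)$ be the individuals in the other $b-1$ positions. A designated $x$ is a \emph{candidate} if it is vaccinated, $E_x\in J$, its group is not in $P_{b-1}$, and
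$$
\beta_x^{U(x)}(\om)<h-s-\theta_b.
$$

Every group in $P_b\setminus P_{b-1}$ contains a candidate for some pattern and window. To see this, take a set $U$ and a path witnessing membership of $P_b$. The set $U$ must consist of $b$ vaccinated individuals on the path, since otherwise the group would be in $P_{b-1}$. The first of them, $x$, satisfies $E_x+\beta_x^{U\setminus\{x\}}\le-\theta_b$ and $0<E_x<\tau$.

Let $K$ be the number of candidates. Let $L$ be the number of designated individuals exposed in $J$ whose groups are in $P_{b-1}$. Steps 3--5 show that, for a large absolute constant $c_2$,
\begin{equation}\label{balance}
\Pr\big[\mathcal G,\ K>c_2\{L+\Lambda(n_Jz)^{1/2}\}\big]\le ne^{-z}.
\end{equation}
Fix $\om$ in this event. Since $K\le n_J$, we have $40z\le K\le n_J$.

\emph{Step 3: many separated sets.} For candidates $v,x$, write $v\to x$ if $v\in Q^{U(x)}$. Every member of $Q^{U(x)}$ exposed in $J$ is vaccinated, since otherwise (\ref{concat}) would put the group of $x$ in $P_{b-1}$. On $\mathcal G$, every set $X$ of candidates therefore satisfies
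$$
|\{v:v\to x\text{ for some }x\in X\}|^2\le160\,n_J(r+|X|)\log n.
$$
Put $d=K/(40z)\ge1$, and include each candidate in $X$ independently with probability $1/d$. A candidate with out-degree at least $d$ points into $X$ with probability at least $1/2$. By Jensen's inequality, the number of such candidates is at most $2(160\cdot41\,n_Jz\log n)^{1/2}\le K/2$.

Delete these candidates and ignore directions. The remaining graph has average degree at most $2d$, so at least $K/4$ of its vertices have degree at most $4d$. Choose $z$ of these successively, with no two adjacent. Each choice excludes at most $5d=K/(8z)$ vertices. Hence there are at least $(K/8)^z/z!$ sets $S$ of $z$ candidates with no arrow between distinct members. Call these sets \emph{separated}.

\emph{Step 4: recognizing a separated set.} Take a separated $S$, and put $\om'=\om^{-S}$. Call a designated $x$ \emph{flagged} if it is unvaccinated in $\om'$ and has a tail such that
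\begin{enumerate}[(i)]
\item its cost under $(\om')^{-U(x)}$ is less than $h-s-\theta_b$;
\item each of its other vertices $v$ that is unvaccinated in $\om'$ has $E_v((\om')^{+x})>s+h$.
\end{enumerate}
This property depends on $(\om,S)$ only through $\om'$.

Every $x\in S$ is flagged. Take a tail attaining $\beta_x^{U(x)}(\om)$, so that (i) holds. Suppose (ii) fails at $v$. The part of the tail from $v$ costs less than $h-s-\theta_b$ under $\om^{-U(x)}$. There is also a path to $v$ of length at most $s+h$ under $\om^{-(S\setminus\{x\})}$. If that path avoids $S\setminus\{x\}$, concatenation gives $\Phi(\om^{-U(x)})<2h-\theta_b<-\theta_{b-1}$, which contradicts candidacy. Otherwise let $v'$ be its last vertex in $S\setminus\{x\}$. As $S$ is disjoint from the stopping set $R_{s-h}(\om)$, the path reaches $v'$ after time $s-h$. The part from $v'$ to $v$ thus takes less than $2h$, and
$$
\beta_{v'}^{U(x)}(\om)<3h-s-\theta_b=-s-\theta_{b-1}.
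$$
So $v'\to x$, which contradicts separation.

Few other individuals with $E_x(\om)\in J$ are flagged. Any such $x\notin S$ is unvaccinated in $\om$. If its tail avoids $S$, then (i) and (\ref{concat}) give $\Phi(\om^{-U(x)})<h-\theta_b$, so $x$ is counted by $L$. If its tail contains some $v\in S$, then (ii) and monotonicity give
$$
E_v(\om^{+x})>s+h\ge E_v(\om)+h.
$$
For each $v\in S$, fix a path attaining $E_v(\om)$, and let $y_v$ be the predecessor of $v$ on it, if there is one. The last display implies that $y_v$ exists, and that either $x=y_v$ or vaccinating $x$ delays $T_{y_v}$ by more than $h$. Apply Lemma 4(a) to the $y_v$, with $Z(\om)=0$. The number of flagged individuals exposed in $J$ under $\om$, including $S$, is at most
$$
2z+L+9\Lambda(2n_Jz)^{1/2}\le K/(8e).
$$

\emph{Step 5: encoding.} List these flagged individuals in the exposure order of $\om$. Write a one for each member of $S$ and a zero for each of the others. Pad the string with zeros to length $\lfloor K/(8e)\rfloor$.

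The string and $\om'$ determine $(\om,S)$. Indeed, reconstruct $\om$ in exposure order. By Lemma 1, the statuses already recovered identify the next individual $x$ and its exposure time. If that time is in $J$ and $x$ is flagged, read the next bit; a one means $x\in S$ and $\om_x=1$. In all other cases $\om_x=\om'_x$.

There are at most $\{K/(8e)\}^z/z!$ strings and $2^n$ values of $\om'$. Each $\om$ under consideration has at least $(K/8)^z/z!$ separated sets. For each value of $K$, the number of such $\om$ is therefore at most $2^ne^{-z}$. Summing over $K\le n$ proves (\ref{balance}).

\emph{Step 6: summation.} For each $r$ there are at most $n^{4r+4}$ choices of $J$, $b$, pattern, $W$ and deadlines. By (\ref{balance}), with probability at least $1-2n^{-3}$ we have $K\le c_2\{L+\Lambda(n_Jz)^{1/2}\}$ for all of them. Sum over the at most $k2^k$ patterns and the $\tau/h$ windows of step $h$. Since $\sum_Jn_J\le n$, the Cauchy--Schwarz inequality gives
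$$
|P_b|\lesssim|P_{b-1}|+\Lambda(nz\tau/h)^{1/2}.
$$
If $\Phi(\om)>0$, then $P_0$ is empty. Iterate over $b=1,\ldots,k$.
\end{proof}

\subsection*{A.5 Completion of the proof}

Suppose $\delta_i(y)\ge\epsilon$ for some $y\in W$. By monotonicity, either group $i$ is counted in Lemma 5, or $T_y(\om^{-G_i})\le\bar T_y(\om)-\epsilon$.

For the second case, let $h$ be the largest step not exceeding $\epsilon/(4k)$. For each $y\in W$, let $d_y$ be the largest multiple of $h$ strictly below $\bar T_y(\om)$. Then $\Phi(\om)>0$ and $\Phi(\om^{-G_i})\le h-\epsilon\le-3kh$. Thus $i\in P_k$, and Lemma 6 applies.

Lemma 5 holds for all $W$ and $\epsilon$ except with probability at most $\sum_{r\ge1}n^{r+1-20r}$. Both bounds are $\lesssim(\log n)^3(nr\tau/\epsilon)^{1/2}$, and the total failure probability is at most $n^{-2}$. \qed

\section*{Appendix B. Proof of the Theorem}

Constants may now also depend on $\eta$. The estimation error is bounded by $\eta^{-2}$ and $m\le n\le km$, so it suffices to consider large $n$.

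\begin{lem}
Under Assumptions I--IV, for any fixed individuals $y_i\in G_i$,
$$
\E\sum_{i\ne i'}\min\{\delta_i(y_{i'}),\delta_{i'}(y_i)\}\lesssim\tau n(\log n)^8.
$$
\end{lem}

\begin{proof}
First suppose vaccination is by fair coins, and work on the event of Proposition 1. Join distinct $i,i'$ when the minimum is at least $\epsilon$. In this graph, any set $X$ has at most $(B|X|)^{1/2}$ neighbors, where $B=c(k)^2(\log n)^6n\tau/\epsilon$.

Consider a subgraph with $v$ vertices and minimum degree $d\ge1$. Include each of its vertices in $X$ independently with probability $1/d$. Each vertex has a neighbor in $X$ with probability at least $1/2$. Jensen's inequality gives $v^2/4\le Bv/d$, so $d\le4B/v$. By repeatedly deleting a vertex of minimum degree, the whole graph has at most $\sum_{v=2}^m4B/v\le4B\log n$ edges.

Every $u\in[0,\tau]$ satisfies $u\le2\tau/n+\sum_\epsilon2\epsilon I(u\ge\epsilon)$, where the sum is over the $O(\log n)$ values of $\epsilon$ in Proposition 1. This gives the required bound on the event. Its complement contributes at most $m^2\tau n^{-2}\le\tau$.

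For general propensities, given $\bA$, mark each group independently with probability $\eta/p_i(\bA_i)\in[\eta,1]$. The expected sum is at most $\eta^{-2}$ times the expected sum over marked pairs. Condition on the marks and on the vaccinations of unmarked groups. Vaccinations in marked groups are then independent fair coins. Substitute the unmarked statuses into the $w$'s, and give the unmarked individuals new fair coins that have no effect. The resulting network satisfies Assumption IV, and $\delta_i(y)$ is unchanged for marked $i$. The first part applies.
\end{proof}

Fix a group size $\nu\le k$, a position $j\le\nu$ and $\mathbf b\in\{0,1\}^\nu$. For each group of size $\nu$, let $y_i$ be its $j$th member, and put
$$
\xi_i=\frac{I(\bA_i=\mathbf b)}{p_i(\mathbf b)}-1,\qquad g_i(t)=I\{T_{y_i}(\mathbf b,\bA_{-i})\le t\}.
$$
With sums over these groups and $T_{ij}=T_{ij}(\bA)$, define
$$
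V(t)=\sum_i\xi_ig_i(t),\qquad
V'(t)=\sum_i\frac{I(\bA_i=\mathbf b,\ T_{ij}\le t)}{p_i(\mathbf b)}\left\{\frac{I(C_{ij}\ge T_{ij})}{S_{ij}(T_{ij}\mid\mathbf b)}-1\right\},
$$
where terms of $V'$ with $T_{ij}>t$ are zero. The error $m\{\hat\mu(t,a,\alpha)-\mu(t,a,\alpha)\}$ is a linear combination of the at most $k^22^k$ sums $V(t)+V'(t)$. Its coefficients lie in $[0,1]$, and only they depend on $a$ and $\alpha$. It therefore suffices to bound each $V$ and $V'$.

Given $\bA$, the terms of $V'(t)$ are independent, centered and bounded by $\eta^{-2}$. Thus $\E V'(t)^2\le m\eta^{-4}$. The diagonal terms of $\E V(t)^2$ sum to at most $m\eta^{-2}$.

For $i\ne i'$, condition on the vaccinations in all other groups, and denote the conditional expectation by $\E'$. The product $\xi_ig_{i'}$ now depends only on $\bA_i$, and $\xi_{i'}g_i$ depends only on $\bA_{i'}$. Hence
$$
\E'(\xi_ig_i\xi_{i'}g_{i'})=\big(g_{i'}|_{\bA_i=\mathbf b}-\E'g_{i'}\big)\big(g_i|_{\bA_{i'}=\mathbf b}-\E'g_i\big).
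$$
Both factors lie in $[-1,1]$. Their absolute values integrate over $t\in[0,\tau]$ to at most $\delta_i(y_{i'})$ and $\delta_{i'}(y_i)$, respectively, evaluated at $\bA_i=\bA_{i'}=\mathbf b$. That event has probability at least $\eta^2$. Therefore
$$
\int_0^\tau|\E(\xi_ig_i\xi_{i'}g_{i'})|\,dt\le\eta^{-2}\,\E\min\{\delta_i(y_{i'}),\delta_{i'}(y_i)\}.
$$
Lemma 7 gives $\int_0^\tau\E V(t)^2dt\lesssim\tau m(\log m)^8$. Dividing by $\tau m^2$ proves the bound for $\hat\mu$. The error of each effect is at most twice the largest error of $\hat\mu$ at the same time, which gives the last claim. \qed

\section*{Appendix C. Proof of Proposition 2}

Write $G_i=\{x_i,y_i\}$. All importation times and delays not specified below are infinite.

(a) Let $x_i$ be infected by importation at time $\tau/4$, whatever its status. If $x_i$ is unvaccinated, it infects $y_i$ at time $\tau/2$. If it is vaccinated, it does so only when $\zeta_i=1$. Give the $\zeta_i$ independent Bernoulli$(1/2)$ priors. For $t\ge\tau/2$,
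$$
IE(t,\alpha_1,\alpha_2)=\frac{\alpha_1-\alpha_2}{2m}\sum_i(\zeta_i-1).
$$
The data carry no information about $\zeta_i$ when $x_i$ is unvaccinated. The expected posterior variance is thus $(\alpha_1-\alpha_2)^2/(32m)$. The time-averaged Bayes risk is at least half of this, and it bounds the maximum risk from below.

(b) Choose the time unit so that $t=1+3m/2$. In the first network, $x_1$ is infected at time 1. For $i<m$, individual $x_i$ infects $x_{i+1}$ after delay $1+a_{x_i}$. Individual $x_m$ infects every $y_i$ after delay $1+a_{x_m}$. Thus $T_{y_i}(\ba)=1+m+\sum_la_{x_l}$. The second network adds an importation to each $y_i$ at time $t$, whatever its status.

The event $\sum_lA_{x_l}=m/2$ has probability at least $(2m)^{-1/2}$, and on it the two networks give identical data. On this event, the risk of $y_i$ by time $t$ under coverage $\alpha$ is $1-\alpha I(A_{x_i}=0)$ in the first network and 1 in the second. The risks of the $x_i$ agree. The indirect effects therefore differ by $|\alpha_1-\alpha_2|/4$. For one of the networks, the mean squared error is at least $(\alpha_1-\alpha_2)^2(2m)^{-1/2}/64$.

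(c) Let $x_i$ be infected at time $\tau/4$ if unvaccinated, and never otherwise. Let every $y_i$ be infected at time $\tau/2$ if at least $q$ of the $x_l$ are infected, and never otherwise. Compare $q=m/2$ with $q=m/2-1$. On the event $\sum_lA_{x_l}=m/2$ the data agree, and the calculation in (b) applies at every $t\in[\tau/2,\tau]$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M., Kesten, H., and Newman, C. M. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \emph{Communications in Mathematical Physics} 111, 505--531.

Aronow, P. M., Eckles, D., Samii, C., and Zonszein, S. (2020). Spillover effects in experimental data. arXiv:2001.05444.

Chakladar, S., Hudgens, M. G., Halloran, M. E., Clemens, J. D., Ali, M., and Emch, M. E. (2019). Inverse probability weighted estimators of vaccine effects accommodating partial interference and censoring. arXiv:1910.03536.

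Halloran, M. E. and Struchiner, C. J. (1995). Causal inference in infectious diseases. \emph{Epidemiology} 6, 142--151.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103, 832--842.

Hutchcroft, T. (2020). Locality of the critical probability for transitive graphs of exponential growth. \emph{Annals of Probability} 48, 1352--1371.

Kenah, E. (2011). Contact intervals, survival analysis of epidemic data, and estimation of $R_0$. \emph{Biostatistics} 12, 548--566.

Kenah, E. and Robins, J. M. (2007). Second look at the spread of epidemics on networks. \emph{Physical Review E} 76, 036113.

Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and Its Applications} 4, 309--318.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 267--293.

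Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics} 50, 2334--2358.

Liu, L., Hudgens, M. G., and Becker-Dreps, S. (2016). On inverse probability-weighted estimators in the presence of interference. \emph{Biometrika} 103, 829--842.

Loh, W. W., Hudgens, M. G., Clemens, J. D., Ali, M., and Emch, M. E. (2018). Randomization inference with general interference and censoring. arXiv:1803.02302.

Nisan, N. (1991). CREW PRAMs and decision trees. \emph{SIAM Journal on Computing} 20, 999--1007.

O'Donnell, R. and Servedio, R. A. (2007). Learning monotone decision trees in polynomial time. \emph{SIAM Journal on Computing} 37, 827--844.

Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.

S\"avje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. \emph{Biometrika} 111, 1--15.

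S\"avje, F., Aronow, P. M., and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics} 49, 673--701.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. \emph{Statistical Methods in Medical Research} 21, 55--75.

}

\end{document}
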